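# On Sampling Large Noise–Data Couplings in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow models generate better samples in few steps when noise and data are paired by optimal transport (OT). Zhang et al. (2025) found that this benefit keeps growing with the number $n$ of points coupled at once. Each Sinkhorn iteration, however, costs $n^2d$ operations in dimension $d$, and semidiscrete solvers pay the same price to produce $n$ pairs. We prove that the quadratic cost can be avoided when the noise is Gaussian and the pairing algorithm is allowed to generate it. For every $\delta>0$, we give an algorithm that takes any $n$ points, in any dimension, and attaches a noise vector to each of them in expected time $O_\delta(n^{1+\delta}d)$. The noise of a random pair is *exactly* standard Gaussian. The pairs achieve a fraction $1-\delta$ of the largest possible reduction in transport cost, up to an additive term that is polynomially small in $n$. They therefore compete with the Hungarian algorithm, with Sinkhorn at any regularization, and with exact semidiscrete OT on the same points. The method also samples the Sinkhorn coupling itself, with a small Wasserstein error. The constants are large, and the result is one of complexity theory.

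## 1 Introduction

Flow matching fits a velocity field to segments joining noise vectors to data points. Any coupling of the two distributions yields a valid generative model, but couplings with a small transport cost tend to yield flows that are easier to integrate. Pooladian et al. (2023) and Tong et al. (2024) therefore pair noise and data by solving an OT problem within each mini-batch.

**The price of large couplings.** Zhang et al. (2025) raised the size of these batches from hundreds to millions, and obtained straighter flows and better few-step samples. They did so by spreading the $n^2d$ operations of a Sinkhorn iteration (Cuturi, 2013) over many GPUs. Mousavi-Hosseini et al. (2025) identified this cost as the obstacle to adoption and turned to semidiscrete OT, where each noise vector still requires a scan of all $n$ points. Better GPU kernels (Ye et al., 2026; Chen and Levine, 2026) leave the exponent unchanged. All these methods spend at least order $nd$ operations per training pair.

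**Faster solvers and faster surrogates.** Near-linear OT algorithms with guarantees for the squared Euclidean cost depend exponentially on $d$ (Altschuler et al., 2018; Agarwal et al., 2023). Without a restriction on dimension, the transport cost can be estimated in subquadratic time, with an exponent that returns to 2 as the error vanishes (Beretta and Rubinstein, 2023). High-precision matching of two given point clouds is conditionally hard (Rohatgi, 2019). Recent couplings based on quantiles and trees are fast, and share our idea of constructing the noise from the data (Kim et al., 2026; Lin et al., 2026). To our knowledge, they have no guarantee of being nearly optimal.

**Do large couplings need quadratic time?** Smaller batches do not solve the problem. On $n$ orthonormal points, OT improves the noise–data correlation by about $\sqrt{2\log n}$, and batches of size $n^\delta$ retain only about a fraction $\sqrt\delta$ of this. We show that one can pay the price of those small batches and still retain a fraction $1-\delta$.

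- We give an $O_\delta(n^{1+\delta}d)$-time algorithm for OT between a Gaussian and an arbitrary point cloud. It has exact marginals and a nearly optimal correlation (Theorem 2). No assumption is made on ambient or intrinsic dimension.
- We sample the entropic coupling approximately in the same time (Theorem 3).
- We obtain both results from a self-reduction. The noise is a sum of $L$ increments, and the right drift for the first increment can be read off from runs of the same algorithm with one increment fewer.

**Borrowed ideas.** Our drifts discretize the Föllmer drift, and the self-reduction rests on its martingale property (see Lehec, 2013). We relax a marginal constraint as in unbalanced OT (Chizat et al., 2018), and restore it with the map used in Talagrand's (1996) proof of his transport inequality. Increments are shared through the Poisson functional representation of Li and El Gamal (2018). Building a codeword from small Gaussian codebooks is familiar in compression (Venkataramanan et al., 2014; Theis et al., 2022), and our pilot runs resemble nested Monte Carlo search (Cazenave, 2009). The link between Gaussian OT and majorizing measures is developed by Liu (2025, 2026), who determines the optimal value up to constant factors.

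## 2 Background Material on Gaussian Couplings and Flow Matching

Let $\gamma=\mathcal N(0,I_d)$. Let $y_1,\dots,y_n\in\mathbb R^d$ satisfy $\|y_j\|\le R$, and let $J$ be a uniform index. For any coupling of $J$ with $X\sim\gamma$,
$$\tfrac12\mathbb E\|X-y_J\|^2=\tfrac12\big(d+\mathbb E\|y_J\|^2\big)-\mathbb E\langle X,y_J\rangle .$$
The first term is the cost of the independent coupling. We call $\mathbb E\langle X,y_J\rangle$ the *gain*; it does not change when the data are translated. Semidiscrete duality (Peyré and Cuturi, 2019, §5) gives its largest value as
$$\mathrm{OPT}=\min_{\psi\in\mathbb R^n}\Big\{\mathbb E\max_j\big(\langle X,y_j\rangle-\psi_j\big)+\mathbb E\psi_J\Big\}.\tag{1}$$
The gain is the quantity to approximate in high dimension. When $d\gg\log n$, even the independent coupling has a *cost* within a factor $1+o(1)$ of optimal.

**Batch-OT flow matching.** Take any balanced pairing of the $y_j$ with a batch of Gaussian samples, and average it over these samples. The result is a coupling of $\gamma$ and $J$. Thus $\mathrm{OPT}$ bounds the gain of the Hungarian and Sinkhorn algorithms, for any regularization and any number of noise samples. If the $y_j$ are drawn from a data law $\mu_1$, then $(X,y_J)$ couples $\gamma$ and $\mu_1$, as flow matching requires. The minimal flow matching loss is at most $\mathbb E\|X-y_J\|^2-W_2^2(\gamma,\mu_1)$ (see Chen and Levine, 2026), a bound that depends on the coupling only through its gain. Here $W_2^2$ has no factor $\frac12$.

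**Entropic OT.** The Sinkhorn coupling $\pi^\varepsilon$ of $\gamma$ and $J$ maximizes $\mathbb E\langle X,y_J\rangle-\varepsilon I(X;J)$, where $I$ is mutual information. For a suitable $\psi^\varepsilon$, its conditional laws given $J=j$ are
$$\frac{d\pi^\varepsilon_j}{d\gamma}(x)=e^{\langle x,y_j\rangle/\varepsilon-\varphi^\varepsilon(x)-\psi^\varepsilon_j},\qquad \varphi^\varepsilon(x)=\log\frac1n\sum_je^{\langle x,y_j\rangle/\varepsilon-\psi^\varepsilon_j}.\tag{2}$$

**Gaussian inequalities.** Suppose that $q$ has density $e^h$ with respect to a standard Gaussian. If $h$ is concave, then $\mathrm{Cov}(q)\preceq I$, and for every $p$,
$$\mathrm{KL}(p\|q)\le\tfrac12\mathbb E_p\big\|\nabla\log\tfrac{dp}{dq}\big\|^2,\tag{LS}$$
$$W_2^2(p,q)\le2\,\mathrm{KL}(p\|q).\tag{T}$$
Under a standard Gaussian, any $\ell$-Lipschitz function $h$ satisfies $\log\mathbb Ee^h\le\mathbb Eh+\ell^2/2$. Consequently,
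$$\mathbb Ee^h=1\quad\Longrightarrow\quad\mathbb Ee^{2h}\le e^{2\ell^2}.\tag{GC}$$
These facts, and the Gaussian Poincaré inequality, can be found in Bakry et al. (2014). We also need the majorizing measure theorem.

**Theorem 1** (Talagrand, 1987). *There is a universal $C_0$ such that every finite $Y\subset\mathbb R^d$ has subsets $Y_i$ with $|Y_i|\le2^{2^i}$ and*
$$\max_{y\in Y}\sum_{i\ge0}2^{i/2}\,\mathrm{dist}(y,Y_i)\le C_0\,\mathbb E_{X\sim\gamma}\max_{y\in Y}\langle X,y\rangle .$$

**Model of computation.** We count arithmetic operations on reals and uniform random draws. Evaluating $\exp$, $\log$, the normal distribution function $\Phi$ or $\Phi^{-1}$ has unit cost. The index $J$ is always independent of the algorithm's randomness.

## 3 Building the Noise for a Large Batch

**Theorem 2.** *For every $\delta\in(0,1)$ there are constants $C,\theta>0$ and a randomized algorithm with the following property. Given any $y_1,\dots,y_n\in\mathbb R^d$ of norm at most $R$, it runs in expected time $Cn^{1+\delta}d$ and returns $X_1,\dots,X_n$ such that:*

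1. *$X_J$ has law exactly $\gamma$;*
2. *$\mathbb E\langle X_J,y_J\rangle\ge(1-\delta)\,\mathrm{OPT}-Cn^{-\theta}R$;*
3. *$\mathrm{Var}\big(\frac1n\sum_jf(X_j)\big)\le Cn^{-\theta}\,\mathrm{Var}_\gamma(f)$ for every $f\in L^2(\gamma)$.*

Optimally matching two independent data points $y_J,y_{J'}$ with two noise vectors shows that $\mathrm{OPT}\ge\mathbb E\|y_J-y_{J'}\|/(2\sqrt\pi)$. The additive term is therefore $o(\mathrm{OPT})$ whenever $R$ is within a factor $n^{o(1)}$ of the mean distance between data points. Item 3 says that a single run already spreads its noise vectors according to $\gamma$.

**Theorem 3.** *Fix $\delta\in(0,1)$ and $\Theta\ge1$. For $n\ge n_0(\delta,\Theta)$ and any $\varepsilon\ge R/(\Theta\sqrt{\log n})$, one can produce $X_1,\dots,X_n$ in expected time $O_{\delta,\Theta}(n^{1+\delta}d)$ such that $X_J\sim\gamma$ and*
$$\frac1n\sum_jW_2^2\big(\mathrm{Law}(X_j),\pi^\varepsilon_j\big)\le\delta\log n .$$

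The scale $\log n$ is the natural one. For independent noise, the left side lies between $(\mathrm{gain}(\pi^\varepsilon)/R)^2$ and $2\log n$.

The rest of this section constructs the algorithm. Both theorems are proved in Section 4.

**Relaxing the noise marginal.** Fix a number of steps $L$, an inverse temperature $\beta>0$, a bound $\Lambda\ge\beta R$ and a penalty $A\ge2$. Put
$$z_j=\beta y_j/\sqrt L,\qquad\lambda=\Lambda/\sqrt L,\qquad\text{so that }\|z_j\|\le\lambda .$$
Let $w$ be a probability vector on the indices; indices of weight zero are dropped. A *plan* with $k\le L$ steps is a family $q=(q_j)$ of laws for $(G_1,\dots,G_k)\in(\mathbb R^d)^k$, with $\mathrm{KL}(q_j\|\gamma^k)<\infty$. Write $S=\sum_iG_i$ and $\bar q=\sum_jw_jq_j$, and define
$$F_k(q;w)=\sum_jw_j\Big(\mathbb E_{q_j}\langle z_j,S\rangle-\mathrm{KL}(q_j\|\gamma^k)\Big)-A\,\mathrm{KL}(\bar q\|\gamma^k),\qquad V_k(w)=\sup_qF_k(q;w).$$
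We have $V_0=0$ and $V_k\ge0$.

Any coupling $\pi$ of $X\sim\gamma$ and $J\sim w$ lifts to a plan with $\bar q=\gamma^L$, by drawing the increments from $\gamma^L$ conditioned on $S=\sqrt LX$. Writing $H$ for entropy, this gives
$$V_L(w)\ge\beta\,\mathbb E_\pi\langle X,y_J\rangle-I_\pi(X;J)\ge\beta\,\mathbb E_\pi\langle X,y_J\rangle-H(w).\tag{3}$$

**Lemma 4.** *Let $\varphi_\psi(s)=\frac A{1+A}\log\sum_jw_je^{\langle z_j,s\rangle-\psi_j}$. For some $\psi^\star$, the functions $f_j=e^{\langle z_j,S\rangle-\varphi_{\psi^\star}(S)-\psi^\star_j}$ are the densities with respect to $\gamma^k$ of a plan $q^\star$, and $\bar q^\star$ has density $e^{\varphi_{\psi^\star}(S)/A}$. Every plan satisfies*
$$V_k(w)-F_k(q;w)=\sum_jw_j\mathrm{KL}(q_j\|q_j^\star)+A\,\mathrm{KL}(\bar q\|\bar q^\star).\tag{4}$$
*The optimal drifts $b^\star_j:=\mathbb E_{q_j^\star}G_1=\mathbb E_{q_j^\star}[z_j-\nabla\varphi_{\psi^\star}(S)]$ have norm at most $2\lambda$. Moreover, $V_k(w)\le V_{k-1}(w)+2\lambda^2$, and*
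$$\sum_jw_j\Big\|\tfrac1k\mathbb E_{q_j}S-b_j^\star\Big\|^2\le\frac2k\big(V_k(w)-F_k(q;w)\big).\tag{5}$$

The proof is in Appendix A.1. By (5), any good plan reveals the optimal drifts.

**A shifted Gaussian is a good first step.** For drifts $b=(b_j)$, define the mixture and the reward
$$\rho=\sum_jw_j\,\mathcal N(b_j,I),\qquad U(w,b)=\sum_jw_j\Big(\langle z_j,b_j\rangle-\tfrac12\|b_j\|^2\Big)-A\,\mathrm{KL}(\rho\|\gamma).$$

**Lemma 5.** *Let $\|b_j\|\le2\lambda$, let $J\sim w$, and let $G\sim\mathcal N(b_J,I)$ given $J$. Let $\Xi$ be any random element that determines $G$, and let $w^\Xi$ be the law of $J$ given $\Xi$. Then*
$$U(w,b)+\mathbb EV_{k-1}(w^\Xi)\ge V_k(w)-(1+A)\Big(4\sum_jw_j\|b_j-b_j^\star\|^2+\frac{24\lambda^2}k\Big)-A\,I(J;\Xi\mid G).$$

The proof is in Appendix A.2. A step can be worth order $\lambda^2$, while the Gaussian approximation loses only order $\lambda^2/k$, in every dimension.

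**Restoring the exact marginal.** A *sequential scheme* consists of a filtration $(\mathcal F_i)$, of $\mathcal F_{i-1}$-measurable drifts $b^i=(b^i_j)_j$, and of $\mathcal F_i$-measurable increments $G_i$. We require that $G_i\sim\mathcal N(b^i_J,I)$ given $(J,\mathcal F_{i-1})$.

Let $w^i$ be the law of $J$ given $\mathcal F_{i-1}$. The mixture $\rho_i$ built from $(w^i,b^i)$ is then the law of $G_i$ given $\mathcal F_{i-1}$. Define the *score* $\sigma$ and the *defect* $\Delta$ by
$$\sigma=\mathbb E\sum_iU(w^i,b^i),\qquad\Delta=\mathbb E\sum_i\mathrm{KL}(\rho_i\|\gamma).$$

Let $\mathsf T_\rho$ be the Knothe–Rosenblatt map from $\rho$ to $\gamma$. Its $m$-th coordinate is $\Phi^{-1}$ applied to the conditional distribution function of coordinate $m$ given the earlier ones. For a mixture of $N$ unit Gaussians, this function is a weighted sum of $N$ values of $\Phi$, so one evaluation of $\mathsf T_\rho$ costs $O(Nd)$. Applying (T) to each coordinate and using the chain rule gives
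$$\mathbb E_\rho\|\mathsf T_\rho(G)-G\|^2\le2\,\mathrm{KL}(\rho\|\gamma).$$

**Lemma 6.** *In a sequential scheme with $k$ steps, the laws $q_j$ of $(G_i)_{i\le k}$ given $J=j$ satisfy*
$$\sum_jw_j\mathrm{KL}(q_j\|\gamma^k)\le\tfrac12\mathbb E\sum_i\|b^i_J\|^2,\qquad F_k(q;w)\ge\sigma .$$
*If $k=L$, then $X=L^{-1/2}\sum_i\mathsf T_{\rho_i}(G_i)$ has law $\gamma$, and*
$$\mathbb E\|X-S/\sqrt L\|^2\le2\Delta,\qquad\beta\,\mathbb E\langle X,y_J\rangle\ge\sigma-\frac{\Lambda^2}{2A}.$$

*Proof.* The chain rule and the convexity of KL give the first bound, and also $\mathrm{KL}(\bar q\|\gamma^k)\le\Delta$. Since $\mathbb E\langle z_J,S\rangle=\mathbb E\sum_i\langle z_J,b_J^i\rangle$, it follows that $F_k\ge\sigma$.

Each $\mathsf T_{\rho_i}(G_i)$ has law $\gamma$ given $\mathcal F_{i-1}$. These vectors are therefore independent, and $X\sim\gamma$. By Cauchy–Schwarz,
$$\mathbb E\|X-S/\sqrt L\|^2\le\sum_i\mathbb E\|\mathsf T_{\rho_i}(G_i)-G_i\|^2\le2\Delta .$$
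Hence $\beta\,\mathbb E\langle X,y_J\rangle\ge\sigma+A\Delta-\Lambda\sqrt{2\Delta}\ge\sigma-\Lambda^2/(2A)$. ∎

**Sharing increments between data points.** Tracking the posterior $w^i$ separately for each of $n$ paths would take quadratic time. We instead let many points receive the same increment, and let that group stand in for the posterior. We call a nonempty set of at most $n$ indices a *bucket*, and identify it with its uniform weights.

**Lemma 7** (SPLIT). *Let $n\ge3$ and $M=2\exp(8\lambda\sqrt{\log n}+8\lambda^2)$. Given a bucket $\mathcal B$ and drifts with $\|b_j\|\le2\lambda$, one can generate a vector $G^{(j)}\sim\mathcal N(b_j,I)$ and a label $\kappa_j$ for each $j\in\mathcal B$, with the following properties.*

- *Equal labels have equal vectors.*
- *The expected number of labels is $O(M\log n)$, and the expected time is $O(|\mathcal B|\,dM\log n)$.*
- *Let $J$ be uniform on $\mathcal B$, and let $\Xi$ consist of $\kappa_J$ and all the randomness of the call. Then $I(J;\Xi\mid G^{(J)})\le\iota_n:=\log\log n+O(1)$.*

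Appendix A.3 gives the construction. By Lemma 5, replacing the posterior by a bucket costs only $A\iota_n$ per step.

**Solving small problems directly.** A damped Sinkhorn iteration on Monte Carlo samples is affordable if few steps remain, or if there are few points. The details are in Appendix A.4.

**Lemma 8** (DIRECT). *Given weights $w$ on $N$ indices and $k\le L$, one can compute random drifts with $\|b_j\|\le2\lambda$ and $\sum_jw_j\mathbb E\|b_j-b_j^\star\|^2\le\lambda^2/L$:*

- *(a) in time $Nd\,e^{8k\lambda^2}\,\mathrm{poly}(A,L,\log(2N),\log(2+\Lambda))$;*
- *(b) in time $d\,\mathrm{poly}(N,A,L)$, provided that $1\le\Lambda\le A$.*

**Learning the drifts from pilot runs.** When more than $k_0$ steps remain, the algorithm calls itself on the *same* bucket with one step fewer, and averages the drifts that these calls use.

> **Algorithm 1** TREE$(\mathcal B,k)$
>
> 1. If $k=0$, return.
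> 2. If $k\le k_0$, set $b\leftarrow$ DIRECT$(\mathcal B,k)$, using version (a).
> 3. If $k>k_0$, make $L$ independent pilot runs of TREE$(\mathcal B,k-1)$. In each run, sum the drifts assigned to $j$ and divide by $k$. Let $b_j$ be the average of these $L$ vectors, and discard the runs.
> 4. Set $(G^{(j)},\kappa_j)_j\leftarrow$ SPLIT$(\mathcal B,b)$, and evaluate $\mathsf T_\rho$ once per label.
> 5. Assign to each $j$ the drift $b_j$ and the corrected increment $\mathsf T_\rho(G^{(j)})$.
> 6. For each class $\mathcal B'$ of equal labels, run TREE$(\mathcal B',k-1)$.

After TREE$(\mathcal B,L)$, the noise $X_j$ is $L^{-1/2}$ times the sum of the corrected increments assigned to $j$. By induction, all drifts have norm at most $2\lambda$.

Now follow a uniform $J\in\mathcal B$. Let $\mathcal F_{i-1}$ record its first $i-1$ labels and all the randomness used along its branch before its $i$-th call to SPLIT. Given $\mathcal F_{i-1}$, the index $J$ is uniform on its current bucket. Algorithm 1 is therefore a sequential scheme, and $X_J\sim\gamma$ *however inaccurate the drifts are*.

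## 4 Guarantees

### 4.1 Accuracy and Running Time of the Recursion

**Proposition 9.** *Fix $\eta\in(0,1)$, $\Theta\ge1$ and $A\ge2$, and let $\Lambda=\Theta\sqrt{\log n}$. There are $k_0,L,n_0$, depending only on $(\eta,\Theta,A)$, such that the following holds for $n\ge n_0$. On any bucket $\mathcal B$, TREE$(\mathcal B,L)$ has score at least $V_L(\mathcal B)-\eta\log n$ and expected running time $O_{\eta,\Theta,A}(|\mathcal B|\,n^\eta d)$.*

*Proof.* Let $\sigma_k(\mathcal B)$ be the score of TREE$(\mathcal B,k)$, and set
$$e_k=\max_{\mathcal B}\big(V_k(\mathcal B)-\sigma_k(\mathcal B)\big).$$
Then $e_0=0$, and $e_k\ge0$ by Lemma 6.

*The pilots.* Let $k>k_0$. By Lemma 6, a pilot run defines a plan with $k-1$ steps and value at least $V_{k-1}(\mathcal B)-e_{k-1}$. Append an independent standard Gaussian increment. This gives a plan $q$ with $k$ steps and the same value, so Lemma 4 yields
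$$V_k(\mathcal B)-F_k(q;\mathcal B)\le e_{k-1}+2\lambda^2.$$
The vector $b_j$ of line 3 has mean $\frac1k\mathbb E_{q_j}S$. It averages $L$ independent vectors of norm at most $2\lambda$, so its total variance is at most $4\lambda^2/L$. By (5),
$$\mathbb E\|b_J-b_J^\star\|^2\le\frac{2e_{k-1}+8\lambda^2}k .$$
For $k\le k_0$, Lemma 8 bounds the same quantity by $\lambda^2/k$.

*The recursion.* Let $\mathcal B'$ be the next bucket of $J$. Then
$$\sigma_k(\mathcal B)=\mathbb E\big[U(\mathcal B,b)+\sigma_{k-1}(\mathcal B')\big]\ge\mathbb E\big[U(\mathcal B,b)+V_{k-1}(\mathcal B')\big]-e_{k-1}.$$
Condition on $b$ and apply Lemma 5 with the $\Xi$ of Lemma 7, for which $w^\Xi$ is uniform on $\mathcal B'$. We obtain
$$e_k\le\Big(1+\frac{8(1+A)}k\mathbf 1_{k>k_0}\Big)e_{k-1}+\frac{56(1+A)\lambda^2}k+A\iota_n .$$
Take $m=\lceil16\Theta^2/\eta\rceil$ and $L=mk_0$. The product of the factors in parentheses is at most $m^{8(1+A)}$, *whatever the value of $k_0$*. Since $\lambda^2=\Theta^2(\log n)/L$,
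$$e_L\le m^{8(1+A)}\Big(56(1+A)\Theta^2\,\frac{1+\log L}L\,\log n+AL\iota_n\Big).$$
Choose $k_0$ so large that the first term contributes at most $\frac\eta2\log n$, and that $8\Theta/\sqrt L+8\Theta^2/L\le\eta/2$. The second term is $O(\log\log n)$. Hence $e_L\le\eta\log n$ for large $n$.

*The running time.* With these choices, $M\le2n^{\eta/2}$ and $e^{8k_0\lambda^2}=n^{8\Theta^2/m}\le n^{\eta/2}$. Let $t_k$ be the largest expected time per point of TREE$(\cdot,k)$. The buckets of line 6 partition $\mathcal B$, so
$$t_k\le(L+1)t_{k-1}+d\,n^{\eta/2}\,\mathrm{polylog}(n).$$
As $L$ is a constant, $t_L=O(n^\eta d)$. ∎

**Corollary 10.** *Fix $\eta\in(0,1)$ and let $n$ be large. For any bucket $\mathcal B$ whose points lie in a ball of radius $r$, one can produce noise vectors in expected time $O_\eta(|\mathcal B|\,n^\eta d)$, with $X_J\sim\gamma$ and gain at least $\mathrm{OPT}(\mathcal B)-3\eta r\sqrt{\log n}$.*

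*Proof.* Translate the ball to the origin, and take $\Theta=1/\eta$, $A=2/\eta^2$ and $\beta=\Lambda/r$. By (3), Lemma 6 and Proposition 9, $\beta$ times the gain is at least
$$\beta\,\mathrm{OPT}(\mathcal B)-\log n-\eta\log n-\tfrac14\log n .$$
Dividing by $\beta$ gives the claim. ∎

### 4.2 Sampling the Sinkhorn Coupling

*Proof of Theorem 3.* Apply Proposition 9 with $\beta=1/\varepsilon$, $\eta=\delta/8$ and $A=8\Theta^2/\delta$. Let $p_j$ be the law of $S/\sqrt L$ given $J=j$, and let $D=\mathbb E\,\mathrm{KL}(p_J\|\pi_J^\varepsilon)$. By (2),
$$D=\mathbb E\,\mathrm{KL}(p_J\|\gamma)-\mathbb E\langle z_J,S\rangle+\mathbb E\varphi^\varepsilon(S/\sqrt L)+\mathbb E\psi^\varepsilon_J .$$
By data processing and Lemma 6, the first two terms sum to at most $-\sigma-A\Delta$. The function $\varphi^\varepsilon$ is $\Lambda$-Lipschitz, so the third term is at most $\mathbb E_\gamma\varphi^\varepsilon+\Lambda\sqrt{2\Delta}$. Finally, (2) and (3) give
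$$\mathbb E_\gamma\varphi^\varepsilon+\mathbb E\psi_J^\varepsilon=\beta\,\mathbb E_{\pi^\varepsilon}\langle X,y_J\rangle-I_{\pi^\varepsilon}(X;J)\le V_L .$$
Therefore
$$D+\Delta\le\eta\log n-(A-1)\Delta+\Lambda\sqrt{2\Delta}\le\eta\log n+\Lambda^2/A=\tfrac\delta4\log n .$$
Since $\varphi^\varepsilon$ is convex, (T) applies to $\pi_j^\varepsilon$. Together with Lemma 6 and the triangle inequality, it bounds the average squared distance by $4D+4\Delta\le\delta\log n$. ∎

### 4.3 From Additive to Relative Error

Corollary 10 gives a relative error when $\mathrm{OPT}$ is of order $R\sqrt{\log n}$. Data with structure at several scales can have a much smaller optimum. We then cut the data into cells, treat each cell by Corollary 10, and treat the few cell centers directly. The next two lemmas are proved in Appendices A.5 and A.6.

**Lemma 11.** *For every $\eta\in(0,1)$ there is $\theta>0$ such that, for large $n$, one can compute in time $O_\eta(n^{1+\eta}d)$ a random integer $K\in[n^\theta,n^\eta]$ and a partition of the indices into at most $K$ cells $\mathcal B_c$, with the following properties. Each cell has mass $w_c=|\mathcal B_c|/n\le2n^{-\theta}$ and lies within distance $r_c\le2R$ of a data point $u_c$. Moreover,*
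$$\mathbb E\Big[\sqrt{\log K}\sum_cw_cr_c\Big]\le\eta\,\mathrm{OPT}+n^{-\theta}R .$$

**Lemma 12.** *There is a universal $C_1\ge1$ such that the following holds for large $K$. Take at most $K$ points $u_c$ of norm at most $R$, with weights $w_c$ and optimal gain $\mathrm{OPT}(u,w)$. There is a randomized map $\Gamma$, computable in time $O(dK^{C_1})$, such that for independent $c\sim w$ and $X'\sim\gamma$, the vector $X=\Gamma(c,X')$ has law $\gamma$ and*
$$\mathbb E\langle X,u_c\rangle\ge\mathrm{OPT}(u,w)-\frac R{\sqrt K},\qquad D_c:=\mathbb E\big[\|X-X'\|^2\mid c\big]\le4\log\frac e{w_c}+\frac{15}{K^3w_c}.$$

*Proof of Theorem 2.* By (T), $\mathrm{OPT}\le R\sqrt{2\log n}$. Bounded values of $n$ are therefore handled by returning independent noise and enlarging $C$.

For large $n$, compute the partition of Lemma 11 and condition on it. Run Corollary 10 independently on each cell, with accuracy $\min(\eta,\sqrt\theta)$, and call the outputs $X'_j$. For $j\in\mathcal B_c$, return $X_j=\Gamma(c,X'_j)$, using independent randomness for each $j$. The expected time is $O_\eta(n^{1+C_1\eta}d)$.

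Given the cell $c$ of $J$, the vector $X'_J$ has law $\gamma$. It is thus independent of $c$, and Lemma 12 gives item 1.

For item 2, write $y_J=u_c+v_J$, where $\|v_J\|\le r_c$. Under an optimal coupling, the law of $X$ given $c$ has density at most $1/w_c$ with respect to $\gamma$. By (T), it can be moved to $\gamma$ at mean squared cost at most $2\log(1/w_c)$. Hence
$$\mathrm{OPT}\le\mathrm{OPT}(u,w)+\sum_cw_c\Big(\mathrm{OPT}(\mathcal B_c)+r_c\sqrt{2\log(1/w_c)}\Big).$$
For the algorithm, decompose
$$\langle X_J,y_J\rangle=\langle X_J,u_c\rangle+\langle X'_J,v_J\rangle+\langle X_J-X'_J,v_J\rangle .$$
Since $\theta\log n\le\log K$, Lemma 12 and Corollary 10 give
$$\mathbb E\langle X_J,y_J\rangle\ge\mathrm{OPT}(u,w)-\frac R{\sqrt K}+\sum_cw_c\Big(\mathrm{OPT}(\mathcal B_c)-3r_c\sqrt{\log K}-r_c\sqrt{D_c}\Big).$$
If $w_c\ge K^{-2}$, then $\log(1/w_c)$ and $D_c$ are $O(\log K)$. Each of the at most $K$ other cells contributes $O(RK^{-2}\sqrt{\log K})$ to the error terms. So, for a universal $C_2\ge1$,
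$$\mathrm{OPT}-\mathbb E\langle X_J,y_J\rangle\le C_2\Big(\sqrt{\log K}\sum_cw_cr_c+\frac R{\sqrt K}\Big).$$
Average over the partition and take $\eta=\delta/\max(C_1,C_2)$. This gives item 2, with exponent $\theta/2$.

For item 3, assume that $\mathbb E_\gamma f=0$, and let $\bar f_c$ be the average of $f(X_j)$ over cell $c$. Given the partition, the $\bar f_c$ are independent and $\sum_cw_c\bar f_c$ has mean zero. By Jensen's inequality, its variance is at most
$$\max_cw_c\cdot\sum_cw_c\,\mathbb E\bar f_c^{\,2}\le2n^{-\theta}\,\mathbb E_\gamma f^2 .\qquad∎$$

### Conclusion

The gain of a coupling on $n$ points can be obtained at an amortized cost of $O_\delta(n^\delta d)$ per pair, for any $\delta>0$, without biasing the noise distribution. This is possible because flow matching prescribes only the law of the noise, which leaves the algorithm free to generate vectors that it already knows how to match.

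**Limitations.** Our bounds on $L$ and on the threshold $n_0$ grow at least exponentially in $1/\delta$, and the pilot runs add a factor $(L+1)^L$. We claim no speedup at present batch sizes, and we have run no experiments. The noise vectors within a run are dependent. This does not affect the expected training loss, but it may affect gradient variance. The guarantees concern the coupling rather than the quality of a trained model, and exactness refers to real arithmetic. The dependence on $\delta$ and the case of non-Gaussian sources remain open.

## A Appendix

### A.1 The Relaxed Problem

*Proof of Lemma 4.* Let $Z_\psi=\sum_jw_je^{\langle z_j,S\rangle-\psi_j}$, and consider the function
$$\psi\mapsto\sum_jw_j\psi_j+(1+A)\log\mathbb E_{\gamma^k}Z_\psi^{1/(1+A)}.$$
It is unchanged when a constant is added to $\psi$, and it is at least $\sum_jw_j(\psi_j-\min\psi)+\log\min w$. It therefore has a minimizer $\psi^\star$, which we normalize so that $\mathbb EZ_{\psi^\star}^{1/(1+A)}=1$. The first-order conditions read $\mathbb E_{\gamma^k}f_j=1$. Writing $\varphi=\varphi_{\psi^\star}$, we also have $\sum_jw_jf_j=Z_{\psi^\star}^{1/(1+A)}=e^{\varphi(S)/A}$.

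For any plan $q$,
$$\sum_jw_j\mathrm{KL}(q_j\|q_j^\star)=\sum_jw_j\Big(\mathrm{KL}(q_j\|\gamma^k)-\mathbb E_{q_j}\langle z_j,S\rangle+\psi_j^\star\Big)+\mathbb E_{\bar q}\varphi(S),$$
$$A\,\mathrm{KL}(\bar q\|\bar q^\star)=A\,\mathrm{KL}(\bar q\|\gamma^k)-\mathbb E_{\bar q}\varphi(S).$$
The sum of these lines is $\sum_jw_j\psi^\star_j-F_k(q;w)$. It is nonnegative and vanishes at $q^\star$, which proves (4).

The function $\varphi$ is convex and $\lambda$-Lipschitz. Gaussian integration by parts gives the formula for $b_j^\star$, and hence $\|b_j^\star\|\le2\lambda$. The increments are exchangeable under $q_j^\star$, so $\mathbb E_{q_j^\star}S=kb_j^\star$.

Deleting one increment from $q^\star$ increases no divergence, and lowers the linear term by at most $2\lambda^2$. This gives $V_{k-1}\ge V_k-2\lambda^2$. Finally, $S$ is a $\sqrt k$-Lipschitz function of the increments, so (T) gives
$$\|\mathbb E_{q_j}S-kb_j^\star\|^2\le2k\,\mathrm{KL}(q_j\|q_j^\star).$$
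Averaging over $j$ and using (4) proves (5). ∎

### A.2 The Cost of One Gaussian Step

We first show that one increment of $q_j^\star$ is nearly a shifted Gaussian. A related improvement after centering appears in Fathi et al. (2016).

**Lemma 13.** *Let $h$ be smooth, concave and $2\lambda$-Lipschitz, and suppose that $e^{h(S)}\gamma^k$ is a probability measure. Let $p$ be the law of its first increment, with mean $b^\star$. For $\|b\|\le2\lambda$,*
$$D:=\mathrm{KL}\big(\mathcal N(b,I)\,\|\,p\big)\le4\|b-b^\star\|^2+24\lambda^2/k .$$

*Proof.* We have $p=e^{h_1}\gamma$, where $h_1(g)=\log\mathbb Ee^{h(g+S')}$ and $S'\sim\mathcal N(0,(k-1)I)$. The function $h_1$ is $2\lambda$-Lipschitz, and it is concave by Prékopa's theorem. With $G\sim\mathcal N(b,I)$, (LS) gives
$$2D\le\mathbb E\|b-\nabla h_1(G)\|^2\le16\lambda^2.\tag{6}$$
This settles the case $k\le2$.

Let $k\ge3$. Write $\mathrm{Cov}_g$ for covariance under the law of $S$ given $G_1=g$. That law is proportional to $e^h\,\mathcal N(g,(k-1)I)$, so $\mathrm{Cov}_g(S)\preceq(k-1)I$. Differentiating in two ways gives
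$$\nabla^2h_1(g)=\frac{\mathrm{Cov}_g(S)}{(k-1)^2}-\frac I{k-1}=\frac{\mathrm{Cov}_g(\nabla h(S),S)}{k-1}.$$
The first expression shows that $\nabla h_1$ is $\frac1{k-1}$-Lipschitz. In the second, each row of the covariance satisfies $\|\mathrm{Cov}_g(\partial_mh(S),S)\|^2\le(k-1)\mathrm{Var}_g(\partial_mh(S))$. Summing over rows gives $\|\nabla^2h_1\|_{\mathrm{HS}}^2\le4\lambda^2/(k-1)$. By the Poincaré inequality, the total variance of $\nabla h_1(G)$ is thus at most $4\lambda^2/(k-1)$.

Integration by parts gives $b^\star=\mathbb E_p\nabla h_1$. By (T) and the Lipschitz bound,
$$\|\mathbb E\nabla h_1(G)-b^\star\|\le\frac{\sqrt{2D}}{k-1}\le\tfrac12\sqrt{2D}.$$
The first inequality of (6) now yields
$$\sqrt{2D}\le\|b-b^\star\|+\tfrac12\sqrt{2D}+\frac{2\lambda}{\sqrt{k-1}} .$$
Hence $D\le4\|b-b^\star\|^2+16\lambda^2/(k-1)$, and $16/(k-1)\le24/k$. ∎

*Proof of Lemma 5.* Given $(J,\Xi)$, draw the remaining $k-1$ increments $G'$ from $q_J^\star(\,\cdot\mid G_1=G)$. Let $\tilde q$ be the plan formed by $(G,G')$. It differs from $q^\star$ only in the law of the first increment. By (4), the convexity of KL and Lemma 13,
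$$F_k(\tilde q;w)\ge V_k(w)-(1+A)\Big(4\sum_jw_j\|b_j-b_j^\star\|^2+\frac{24\lambda^2}k\Big).$$
By the chain rule,
$$F_k(\tilde q;w)=U(w,b)+\mathbb EF_{k-1}\big(q^\star(\cdot\mid G);w^G\big).$$
Replace $w^G$ by $w^\Xi$ in the last expectation. The terms that are linear in the weights do not change. The penalty increases by $A\,I(G';\Xi\mid G)$, which is at most $A\,I(J;\Xi\mid G)$ by data processing. Bounding $F_{k-1}(\,\cdot\,;w^\Xi)$ by $V_{k-1}(w^\Xi)$ concludes the proof. ∎

### A.3 Splitting a Bucket

This is the construction of Li and El Gamal (2018), with a truncation that controls its running time.

*Proof of Lemma 7.* Let $p_j=\mathcal N(b_j,I)$, let $\bar b$ be the mean drift over $\mathcal B$, and set
$$E_j=\big\{g:\langle b_j-\bar b,g-b_j\rangle\le8\lambda\sqrt{\log n}\big\}.$$
Since $\|b_j-\bar b\|\le4\lambda$, we have $p_j(E_j)\ge1-n^{-2}$. The density of $\rho$ is at least the geometric mean of the densities of the $p_i$. Therefore
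$$\log\frac{dp_j}{d\rho}(g)\le\langle b_j-\bar b,g-b_j\rangle+8\lambda^2 .$$
So the density $\ell_j$ of $p_j(\cdot\mid E_j)$ with respect to $\rho$ is at most $M$.

*Construction.* Let $t_1<t_2<\cdots$ be a unit-rate Poisson process with independent marks $g_a\sim\rho$, shared by the whole bucket. Each $j$ also draws a private sample from $p_j$. If this sample falls outside $E_j$, it becomes $G^{(j)}$, and $j$ receives a label of its own. Otherwise we call $j$ *regular*, and set
$$\kappa_j=\arg\min_a\frac{t_a}{\ell_j(g_a)},\qquad G^{(j)}=g_{\kappa_j}.$$
By the mapping theorem, the points $(t_a/\ell_j(g_a),g_a)$ form a Poisson process of intensity $dt\otimes p_j(\cdot\mid E_j)$. The selected mark thus has law $p_j(\cdot\mid E_j)$, and the minimal value $\tau_j$ is a standard exponential variable independent of it. In particular, $G^{(j)}\sim p_j$.

*Time.* The search can stop as soon as $t_a$ exceeds $M$ times every current minimum. The time $M\max_j\tau_j$ is a stopping time with mean $O(M\log n)$, so $O(M\log n)$ marks are examined on average. For each mark, all the values $\ell_j(g_a)$ can be computed in total time $O(|\mathcal B|d)$. The expected number of private labels is at most $1/n$.

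*Information.* For regular $j$, condition on $\tau_j$ and on the selected mark $g$. The number of earlier arrivals is then Poisson, with mean at most $\tau_j\ell_j(g)$. Hence
$$\mathbb E\log\kappa_j\le\mathbb E\log\big(1+\ell_j(g)\big)\le\mathrm{KL}\big(p_j(\cdot\mid E_j)\,\|\,\rho\big)+1 .$$
Splitting the integral over $E_j$ and its complement shows that
$$p_j(E_j)\,\mathrm{KL}\big(p_j(\cdot\mid E_j)\,\|\,\rho\big)\le\mathrm{KL}(p_j\|\rho)+\log2 .$$
Let $I_0=I(J;G^{(J)})=\mathbb E\,\mathrm{KL}(p_J\|\rho)\le\log n$. Let $P\ge1-n^{-2}$ be the probability that $J$ is regular, and let $m$ be the mean of $\log\kappa_J$ given that event. The two displays give $Pm\le I_0+2$.

A positive integer variable whose logarithm has mean $m$ has entropy at most $m+1+\log(1+m)$. This follows by comparison with the law proportional to $a^{-1-1/m}$. Therefore
$$H(\kappa_J)\le\log2+n^{-2}\log n+P\big(m+1+\log(1+m)\big)\le I_0+\log\log n+O(1).$$
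The randomness of the call is independent of $J$, so $I(J;\Xi)\le H(\kappa_J)$. Since $\Xi$ determines $G^{(J)}$, we have $I(J;\Xi\mid G^{(J)})=I(J;\Xi)-I_0$, and the bound follows. ∎

### A.4 Computing Drifts Directly

*Proof of Lemma 8.* Suppose first that we know a bound $\chi\ge\max_j\mathbb E_{\gamma^k}f_j^2$. With $S\sim\mathcal N(0,kI)$, the vector $\psi^\star$ is a fixed point of
$$\mathcal S(\psi)_j=\log\mathbb E\,e^{\langle z_j,S\rangle-\varphi_\psi(S)}.$$
This map contracts the sup norm by the factor $A/(1+A)$. Jensen's inequality gives $0\le\mathbb E\varphi_0(S)\le k\lambda^2/2$. With Gaussian concentration, this gives $\|\mathcal S(0)\|_\infty\le2\Lambda^2$, and hence $\|\psi^\star\|_\infty\le2(1+A)\Lambda^2$.

Fix $t\in(0,1/A]$. Draw, once, $O(\log(N/t))$ groups of $O(\chi/t^2)$ samples of $S$. Define $\hat{\mathcal S}$ by replacing the expectation with the median of the group means. Medians are monotone and positively homogeneous, so $\hat{\mathcal S}$ has the same contraction factor. Chebyshev's inequality in each group, Hoeffding's inequality across groups and a union bound over $j$ show that
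$$\|\hat{\mathcal S}(\psi^\star)-\psi^\star\|_\infty\le t\quad\text{with probability at least }1-t^2 .$$
On this event, $O\big(A\log(A(2+\Lambda)/t)\big)$ iterations from zero produce $\hat\psi$ with $\|\hat\psi-\psi^\star\|_\infty\le(2+A)t$.

Now estimate $b_j^\star=\mathbb E_{\gamma^k}[f_j\,(z_j-\nabla\varphi_{\psi^\star}(S))]$ from $\lceil\chi/t^2\rceil$ fresh samples, with $\hat\psi$ in place of $\psi^\star$. Project the result on the ball of radius $2\lambda$. There are three sources of error:

- The substitution multiplies $f_j$, and each softmax weight in $\nabla\varphi$, by $e^{O(At)}$. It therefore changes the integrand by $O(\lambda At)f_j$.
- The exact integrand has second moment at most $4\lambda^2\chi$, so sampling adds a mean squared error of at most $4\lambda^2t^2$.
- The failure event adds at most $16\lambda^2t^2$.

The mean squared error is thus $O(\lambda^2A^2t^2)$ for every $j$. Taking for $t$ a small constant times $1/(A\sqrt L)$ makes it at most $\lambda^2/(4L)$. The time is $Nd\chi\,\mathrm{poly}(A,L,\log(2N),\log(2+\Lambda))$.

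*(a)* The function $\log f_j$ is $2\lambda\sqrt k$-Lipschitz, so (GC) allows $\chi=e^{8k\lambda^2}$.

*(b)* The density $\sum_jw_jf_j=e^{\varphi(S)/A}$ has a $1$-Lipschitz logarithm, because $\Lambda\le A$. So (GC) allows $\chi=e^2/(\min w)^2$. To avoid small weights, run the procedure on $w'=(1-\tau)w+\tau w^0$, where $w^0$ is uniform on the support of $w$.

To compare the two problems, let $I(w;q)$ be the mutual information between $J\sim w$ and the increments. Then
$$F_k(q;w)=\sum_jw_j\Big(\mathbb E_{q_j}\langle z_j,S\rangle-(1+A)\mathrm{KL}(q_j\|\gamma^k)\Big)+A\,I(w;q).$$
Let $q$ be the optimizer for $w$ or for $w'$. By Lemma 4 and (LS), both $|\mathbb E_{q_j}\langle z_j,S\rangle|$ and $\mathrm{KL}(q_j\|\gamma^k)$ are at most $2\Lambda^2$. Hence $I(\cdot\,;q)\le2\Lambda^2$ as well. Moreover,
$$0\le I(w';q)-(1-\tau)I(w;q)-\tau I(w^0;q)\le\tau\log(e/\tau),$$
since this difference is the information that the increments carry about a coin of bias $\tau$.

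It follows that the optimizer for $w'$ is within $O\big(A\tau(\Lambda^2+\log(e/\tau))\big)$ of optimal for $w$. As $\lambda^2\ge1/L$, a choice $\tau=1/\mathrm{poly}(A,L)$ makes this at most $\lambda^2/(8L)$. By (5), the two families of optimal drifts then differ by at most $\lambda^2/(4L)$ in $w$-mean square. The triangle inequality concludes the proof. ∎

### A.5 Choosing the Scale of the Cells

*Proof of Lemma 11.* Let $\psi$ attain (1), normalized so that $\min\psi=0$. Both terms in (1) are then nonnegative, so each is at most $\mathrm{OPT}$. For $0\le s\le\lceil\log_2n\rceil$, let
$$Y^s=\{y_j:\psi_j\le2^s\,\mathrm{OPT}\},\qquad\text{so that}\qquad\mathbb E\max_{y\in Y^s}\langle X,y\rangle\le(1+2^s)\,\mathrm{OPT}.$$
Since $\psi_j\le n\,\mathrm{OPT}$, every $y_j$ lies in some $Y^s$ with $2^s\,\mathrm{OPT}\le\mathrm{OPT}+2\psi_j$. Apply Theorem 1 to each $Y^s$, and let $Y_i$ be the union over $s$ of the $i$-th subsets. Then
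$$\sum_i2^{i/2}\,\mathbb E\,\mathrm{dist}(y_J,Y_i)\le C_0\,\mathbb E\big[2\,\mathrm{OPT}+2\psi_J\big]\le4C_0\,\mathrm{OPT}.\tag{7}$$
The algorithm does not need to compute these sets.

Put $N_i=2^{2^i}$, $m=\lceil48C_0/\eta\rceil$ and $\theta=\eta2^{-m}/16$. Consider the $m$ largest integers $i$ with $N_i\le n^{\eta/8}$. For large $n$, each of them satisfies $N_i\ge n^{2\theta}$ and $|Y_i|\le N_i^2$.

For each such $i$, sample $N_i^4$ centers independently and uniformly from the data, and assign every point to its nearest center. If a Voronoi cell of $Y_i$ contains a sampled center, then the first such center is uniform in that cell. The cells that contain none have expected total mass at most $N_i^{-2}$. By the triangle inequality, the expected mean distance to the assigned center is at most
$$2\,\mathbb E\,\mathrm{dist}(y_J,Y_i)+2RN_i^{-2}.$$

Round each distance up to a value $2R\,2^{-t}$ with $0\le t\le\lceil\log_2n\rceil$. Group the points by center and rounded distance, and cut the groups into pieces of size at most $\lceil n/N_i\rceil$. This gives at most $K=N_i^6$ cells, and $\sqrt{\log K}\le3\cdot2^{i/2}$. Hence
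$$\mathbb E\Big[\sqrt{\log K}\sum_cw_cr_c\Big]\le3\cdot2^{i/2}\Big(4\,\mathbb E\,\mathrm{dist}(y_J,Y_i)+4RN_i^{-2}+\frac{2R}n\Big).$$
By (7), for one of the $m$ values of $i$ the right side is at most $\eta\,\mathrm{OPT}+n^{-\theta}R$. We return the partition with the smallest value of $\sqrt{\log K}\sum_cw_cr_c$, which satisfies the same bound in expectation. ∎

### A.6 Coupling the Cell Centers

*Proof of Lemma 12.* Use the framework of Section 3 on the points $u_c$, with
$$\Lambda=K,\qquad\beta=K/R,\qquad A=K^5,\qquad L=K^8 .$$
Given $X'$, draw $(\xi_1,\dots,\xi_L)$ from $\gamma^L$ conditioned on $\sum_i\xi_i=\sqrt LX'$. The $\xi_i$ are independent standard Gaussians, and they are independent of $c$.

Start from $w^1=w$. At step $i$, compute $b^i$ by Lemma 8(b), for the weights $w^i$ and $L-i+1$ steps. Set $G_i=\xi_i+b_c^i$, and update the weights by Bayes' rule:
$$w^{i+1}_{c'}\propto w^i_{c'}\exp\big(-\tfrac12\|G_i-b^i_{c'}\|^2\big).$$
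This is a sequential scheme. Let $\Gamma(c,X')$ be the vector $X\sim\gamma$ of Lemma 6. The running time is $d\,\mathrm{poly}(K)$.

*The gain.* Apply Lemma 5 at each step with $\Xi=G_i$, and sum. For large $K$,
$$V_L(w)-\sigma\le28(1+A)\Lambda^2\,\frac{1+\log L}L\le1 .$$
By (3) and Lemma 6, the gain is at least $\mathrm{OPT}(u,w)-(\log K+2)R/K$. This proves the first claim.

*The displacement.* We have $-1\le\sigma\le\Lambda^2/2-A\Delta$, so $\Delta\le K^{-3}$. Condition on the random seeds used by DIRECT. Let $q_c$ be the law of the increments given $c$, and let $\bar f$ be the density of $\sum_cw_cq_c$ with respect to $\gamma^L$. By the chain rule, averaging over the seeds turns $\mathrm{KL}(q_c\|\gamma^L)$ into $\frac12\mathbb E[\sum_i\|b_c^i\|^2\mid c]$, and it turns $\mathbb E_{\gamma^L}[\bar f\log\bar f]$ into $\Delta$.

The density of $q_c$ is at most $\bar f/w_c$. Also $t\log t\le e(t\log t-t+1)$ for $t\ge e$, and the right side is nonnegative for all $t\ge0$. Thus
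$$\mathrm{KL}(q_c\|\gamma^L)\le\log\frac1{w_c}+1+\frac1{w_c}\mathbb E_{\gamma^L}\big[\bar f\log\bar f\;\mathbf 1_{\bar f>e}\big]\le\log\frac e{w_c}+\frac e{w_c}\mathbb E_{\gamma^L}[\bar f\log\bar f].$$
Finally, $S/\sqrt L-X'=L^{-1/2}\sum_ib_c^i$, so
$$\|X-X'\|^2\le2\|X-S/\sqrt L\|^2+2\sum_i\|b^i_c\|^2 .$$
Taking expectations given $c$ and using Lemma 6 yields
$$D_c\le4\log\frac e{w_c}+\frac{(4+4e)\Delta}{w_c}\le4\log\frac e{w_c}+\frac{15}{K^3w_c}.\qquad∎$$
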